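# Ishikawa Iteration with Errors for Strictly Pseudocontractive Mappings in Banach Spaces: Steps with Summable Fifth Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a closed convex subset of an arbitrary real Banach space $E$, and let $T:K\to K$ be a Browder–Petryshyn strict pseudocontraction with a fixed point. We study the Ishikawa iteration with summable errors and with parameters $\alpha_n,\beta_n$, where $\sum\alpha_n=\infty$. If $\sum\alpha_n(\alpha_n+\beta_n)^4<\infty$, then the iterates are bounded and $x_n-Tx_n\to0$. They converge strongly to a fixed point if $T$ is compact or demicompact, and weakly if $E$ is uniformly convex with a Fréchet differentiable norm. For the Mann iteration this replaces the known condition $\sum\alpha_n^2<\infty$ by $\sum\alpha_n^5<\infty$. If $E$ is $q$-uniformly smooth, $1<q<2$, and $\{\alpha_n\}$ is nonincreasing, the exponent $4$ in the strong convergence theorem can be raised to $4/(2-q)$. For the larger class of Lipschitz demicontractive mappings, the exact summability condition on nonincreasing Mann steps is shown to be $\sum\alpha_n^3<\infty$.

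**Key Words:** Ishikawa iteration with errors, strict pseudocontraction, demicontractive mapping, step size, maximal function.

**MR Subject Classification:** 47H09, 47H10, 47J25.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Banach space $E$, and
$$J(x)=\{f\in E^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}.$$
In a smooth space $J$ is single-valued, and we put $j_q(x)=\|x\|^{q-2}J(x)$, $j_q(0)=0$. For $T:K\to K$ we write $A=I-T$, and $F(T)$ is the set of fixed points.

**Definition 1.1.** $T$ is *strictly pseudocontractive* [1] with constant $\lambda\in(0,1)$ if for all $x,y\in K$ some $f\in J(x-y)$ satisfies
$$\langle Ax-Ay,f\rangle\ge\lambda\|Ax-Ay\|^2.\tag{1.1}$$
It is *demicontractive* if $F(T)\neq\emptyset$ and this is required only for $y\in F(T)$.

**Definition 1.2.** $T$ is *compact* if it maps bounded sets to relatively compact sets. It is *demicompact* if every bounded sequence $\{x_n\}$ for which $\{Ax_n\}$ converges has a convergent subsequence.

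We consider the Ishikawa iteration with errors in the sense of Xu [13]:
$$\begin{cases}y_n=(1-\beta_n-\theta_n)x_n+\beta_nTx_n+\theta_nu_n',\\ x_{n+1}=(1-\alpha_n-\gamma_n)x_n+\alpha_nTy_n+\gamma_nu_n,\quad n\ge1.\end{cases}\tag{1.2}$$
Here $x_1\in K$, the sequences $\{u_n\},\{u_n'\}\subset K$ are bounded, and the parameters are nonnegative numbers with
$$\alpha_n+\gamma_n\le1,\qquad\beta_n+\theta_n\le1,\qquad\sum\alpha_n=\infty,\qquad\sum(\gamma_n+\alpha_n\theta_n)<\infty.\tag{1.3}$$
The Mann iteration is the case $\beta_n=\gamma_n=\theta_n=0$.

Building on Osilike and Udomene [8], Zeng, Lee and Wong stated the following result, in which $c_q$ is the constant of (2.2) below.

**Theorem 1.1** (as stated in [15]). *Let $E$ be $q$-uniformly smooth, and let $T$ be strictly pseudocontractive, compact or demicompact, with $F(T)\ne\emptyset$. Assume (1.3), $\theta_n=0$, and*
$$\limsup\alpha_n<\lambda(q/c_q)^{1/(q-1)},\qquad\limsup\beta_n<\frac{\lambda}{1+\lambda},\qquad\sum\alpha_n\beta_n^{\min\{1,q-1\}}<\infty .$$
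*If $\{x_n\}$ is bounded, it converges strongly to a fixed point.*

**Remark 1.1.** The proof in [15] rests on the inequality
$$\langle Ax-Ay,j_q(x-y)\rangle\ge\lambda^{q-1}\|Ax-Ay\|^q,\qquad x,y\in K.\tag{1.4}$$
It is deduced there from (1.1) by raising $\|x-y\|\ge\lambda\|Ax-Ay\|$ to the power $q-2$. That step needs $q\ge2$, while (2.2) forces $q\le2$ in a nonzero space. For instance, a rotation of the Euclidean plane by $\pi/2$ satisfies (1.1) with $\lambda=1/2$ and violates (1.4) for every $q\in(1,2)$. Thus for $q<2$ the argument of [15] proves Theorem 1.1 only if (1.4) is added as a hypothesis.

Without smoothness, the closest earlier result is that of Chidume, Abbas and Ali.

**Theorem 1.2** [3]. *In any real Banach space, the Mann iteration of a demicompact strict pseudocontraction with a fixed point converges strongly to a fixed point if $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.*

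Tang, Cai and Liu [11] treated the Ishikawa iteration with errors in general Banach spaces, gave necessary and sufficient criteria for convergence, and answered the question in [15] about errors in both lines. Marino and Xu [6] asked about weak convergence in uniformly convex spaces with a Fréchet differentiable norm. Zhou [16] obtained it under an additional hypothesis, which Sipoş [10] showed to be equivalent to $2$-uniform smoothness.

The present paper goes beyond these results in the following respects.

1. In every Banach space, $\sum\alpha_n(\alpha_n+\beta_n)^4<\infty$ suffices in place of square summability. Thus $\alpha_n=n^{-a}$ is allowed for $1/5<a\le1$, where Theorem 1.2 needs $a>1/2$. Neither $\sum\alpha_n\beta_n<\infty$ nor boundedness of $\{x_n\}$ is assumed.
2. In $q$-uniformly smooth spaces, $1<q<2$, the exponent $4$ becomes $4/(2-q)$ for nonincreasing $\{\alpha_n\}$, and (1.4) is not used.
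3. Under the condition in item 1, weak convergence holds without compactness in uniformly convex spaces with a Fréchet differentiable norm.
4. Arguments that use only Lipschitz continuity and (1.1) at fixed points reach $\sum\alpha_n^3<\infty$ for nonincreasing Mann steps in general spaces, and no further.

To pass the barrier in item 4 we apply (1.1) along the polygon traced by the iterates. This shows that the residual $Ax$ can change appreciably only at the cost of a decrease in $\|Ax\|$. We recover Theorem 1.1 whenever (1.4) holds, in particular for $q=2$. We do not prove its printed form for $q<2$.

## 2. Preliminaries

Let $L\ge1$ be a Lipschitz constant of $A$. For a strict pseudocontraction we take $L=1/\lambda$. The mapping $J$ is monotone, and
$$\tfrac12\|x\|^2\le\tfrac12\|y\|^2+\langle x-y,f\rangle,\qquad f\in J(x).\tag{2.1}$$
If $w$ is a piecewise $C^1$ curve, then for almost every $t$ we have $\frac{d}{dt}\frac12\|w(t)\|^2=\langle w'(t),f\rangle$ for all $f\in J(w(t))$ (Kato [5]).

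The space $E$ is *$q$-uniformly smooth*, $1<q\le2$, if its modulus of smoothness is $O(\tau^q)$. By [12] and [14] there are then constants $c_q,L_*$ with
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+c_q\|y\|^q,\tag{2.2}$$
$$\|j_q(x)-j_q(y)\|\le L_*\|x-y\|^{q-1}.\tag{2.3}$$
For $\|y\|\le\|x\|$ we have $(\|x\|^{2-q}-\|y\|^{2-q})\|y\|^{q-1}\le\|x-y\|$. Hence (2.3) gives
$$\|f-f'\|\le C(\|x\|+\|y\|)^{2-q}\|x-y\|^{q-1},\qquad f\in J(x),\ f'\in J(y).\tag{2.4}$$
**The value $q=1$ will stand for an arbitrary Banach space.** In that case (2.4) is read as the trivial bound $\|f-f'\|\le\|x\|+\|y\|$.

We use Young's inequality in the form
$$st^r\le\varepsilon t^2+C_\varepsilon s^{2/(2-r)}\qquad(s,t\ge0,\ 1\le r<2,\ \varepsilon>0).\tag{2.5}$$
We also use the boundedness of the Hardy–Littlewood maximal operator $\mathcal M$ on $L^2(\mathbb R)$, and the following theorem.

**Theorem 2.1** (Bruck [2], Reich [9]). *Let $E$ be uniformly convex with a Fréchet differentiable norm, and let $U$ be a nonexpansive self-map of a bounded closed convex set. If $U^{k+1}x-U^kx\to0$, then $U^kx$ converges weakly to a fixed point of $U$.*

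The next lemma is standard semigroup theory.

**Lemma 2.1.** *Let $T$ be strictly pseudocontractive. For $x\in K$ the problem $w'=-Aw$, $w(0)=x$, has a unique solution $S(t)x\in K$, $t\ge0$, and*
$$\|S(t)x-S(t)y\|^2+2\lambda\int_0^t\|AS(s)x-AS(s)y\|^2ds\le\|x-y\|^2.\tag{2.6}$$
*Moreover, (1.1) holds for every $f\in J(x-y)$.*

**Proof.** The problem is equivalent to $w(t)=e^{-t}x+\int_0^te^{s-t}Tw(s)\,ds$. The right side preserves continuous $K$-valued curves and is a contraction on time intervals of a fixed small length. This gives the solution, and Kato's formula with (1.1) gives (2.6).

For any $f\in J(x-y)$, (2.1) yields
$$2\langle S(t)x-S(t)y-(x-y),f\rangle\le\|S(t)x-S(t)y\|^2-\|x-y\|^2 .$$
Insert (2.6), divide by $t$, and let $t\downarrow0$. ∎

## 3. Main Results

In the three lemmas below, $T$ is strictly pseudocontractive, (2.4) holds for some $q\in[1,2)$, and $\nu=2/(3-q)\in[1,2)$. The positive constants $c,C,\delta$ in these lemmas depend only on $\lambda$, $q$ and the constant in (2.4).

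**Lemma 3.1.** *Let $x,y\in K$, $u=x-y\ne0$ and $a=Ax-Ay$. Let $w\in\operatorname{span}(K-K)$ satisfy $\xi:=\|w-u\|/\|u\|\le1$. Then for every $f\in J(w)$,*
$$\langle a,f\rangle\ge\tfrac\lambda8\|a\|^2-C\xi^\nu\|u\|^2 .$$

**Proof.** Choose a polytope in $K$ that contains $x,y$ and whose direction space $E_0$ contains $w$. Contract $[x,y]$ slightly towards a relative interior point of the polytope, obtaining a segment $[x',y']$. Near this segment, let $\tilde A$ be the convolution of $A$ with a smooth probability density of small support in $E_0$. Define the linear map
$$B=\int_0^1D\tilde A\big(y'+s(x'-y')\big)\,ds:E_0\to E .$$

Fix $z\in E_0$ and $\varphi\in J(z)$. The set $\{b\in E:\langle b,\varphi\rangle\ge\lambda\|b\|^2\}$ is closed and convex. By Lemma 2.1 it contains all difference quotients of $A$ in the direction $z$. Therefore
$$\langle Bz,\varphi\rangle\ge\lambda\|Bz\|^2\qquad(z\in E_0,\ \varphi\in J(z)),\tag{3.1}$$
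and $\|B\|\le L$. Since $B(x'-y')=\tilde Ax'-\tilde Ay'$, we can make $Bu$ arbitrarily close to $a$. So it suffices to prove the lemma with $Bu$ in place of $a$.

We may assume $\|u\|=1$ and $\xi>0$. Put
$$t=\xi^{1/(3-q)}\in[\xi,1],\qquad\vartheta=\frac{\xi}{2t}\le\frac12,\qquad w'=w+\frac{u-w}{\vartheta}.$$
Then $u=(1-\vartheta)w+\vartheta w'$, $\|w'-w\|=2t$ and $\vartheta t^{q-1}=t/2$. Take $f'\in J(w')$. By (3.1) and (2.4),
$$\langle Bu,f\rangle\ge(1-\vartheta)\lambda\|Bw\|^2+\vartheta\langle Bw',f-f'\rangle\ge\tfrac\lambda2\|Bw\|^2-Ct(\|Bu\|+2Lt).$$
Since $\|Bw\|^2\ge\frac12\|Bu\|^2-L^2t^2$, the right side is at least $\frac\lambda8\|Bu\|^2-Ct^2$. Finally, $t^2=\xi^\nu$. ∎

We now fix notation for an arbitrary finite sequence $x_m,\dots,x_N$ in $K$ and numbers $\alpha_n,\beta_n\in[0,1]$. Put
$$z_n=x_n-\beta_nAx_n,\quad h_n=\alpha_n(1+\beta_n),\quad g_n=\frac{Az_n+\beta_nAx_n}{1+\beta_n},\quad e_n=x_{n+1}-x_n+h_ng_n.\tag{3.2}$$
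Then $x_n-h_ng_n=(1-\alpha_n)x_n+\alpha_nTz_n\in K$ is an exact Ishikawa step, and $e_n$ is the deviation from it. With sums taken over $m\le n<N$, set
$$V_n=\|Ax_n\|,\qquad b_n=\|Az_n-Ax_n\|\le L\beta_nV_n,\qquad\sigma_n=\alpha_n+\beta_n,\qquad\eta_n=\sigma_n^{1/(2-q)},$$
$$\mathcal E=\sum\|e_n\|,\qquad Z=V_m+\mathcal E+\sum h_n\eta_n^2V_n .$$

Let $t_m=0$, $t_{n+1}=t_n+h_n$ and $I_n=[t_n,t_{n+1})$. Define a path in $K$ by
$$x(t)=x_n-(t-t_n)g_n\quad(t\in I_n),\qquad x(t)=S(t-t_N)x_N\quad(t\ge t_N),$$
with $x(0^-)=x_m$. Its jumps are dominated by the measure $\mu=\sum\|e_n\|\delta_{t_{n+1}}$, which has mass $\mathcal E$. Using right derivatives, put
$$g=-x',\quad v=Ax,\quad V=\|v\|,\quad\Delta=\|g-v\|,\quad W(t)=\limsup_{\tau\downarrow0}\frac{\|v(t)-v(t-\tau)\|}{\tau}.$$
On $I_n$ write $\sigma=\sigma_n$ and $\eta=\eta_n$. Note that $\Delta=0$ on $[t_N,\infty)$.

If $\sigma_n\le1/(16L)$, Lipschitz continuity gives, on $I_n$,
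$$\tfrac12V_n\le V,\ \|g\|\le2V_n,\qquad\Delta\le4L\sigma_nV_n\le\min\{V,\|g\|\}.\tag{3.3}$$
When this holds for all $n$, we have $W\le2LV$ almost everywhere. Quotients with denominator $V$ are read as $0$ where $V=0$. Testing with linear functionals shows that the oscillation of $v$ on a closed interval $H$ is at most $\int_HW+L\mu(H)$.

**Lemma 3.2.** *There is $\delta\in(0,1/(16L)]$ such that, if all $\sigma_n\le\delta$, then $\Delta=D+D_0$ with $D,D_0\ge0$ and*
$$\int_0^\infty\frac{W^2}{V}+\int_0^{t_N}\frac{D^2}{\sigma^2V}+\int_0^{t_N}D_0\le CZ .$$

**Proof.** *Step 1: decrease of the residual.* Let $t$ be different from all $t_n$, with $V(t)>0$ and $V$ differentiable at $t$. For small $\tau>0$, apply Lemma 3.1 to the points $x(t-\tau),x(t)$, with $w=\tau v(t)$. Its left side is at most $\tau V(t)(V(t-\tau)-V(t))$. Divide by $\tau^2$, let $\tau\downarrow0$, and use (3.3). We obtain, almost everywhere,
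$$V'\le-\frac\lambda8\,\frac{W^2}{V}+CV\Big(\frac\Delta V\Big)^\nu .$$
The jumps of $V$ total at most $L\mathcal E$. Hence
$$X:=\int_0^\infty\frac{W^2}{V}\le C(V_m+\mathcal E+Y),\qquad Y:=\int_0^{t_N}V\Big(\frac\Delta V\Big)^\nu<\infty.\tag{3.4}$$

*Step 2: a local bound for $\Delta$.* For $t\in I_n$ let $H=H(t)=[t-2\sigma_n,t+2\sigma_n]\cap[0,\infty)$. This interval contains $t_n$ and $t^*=t_n+\beta_n$. Let $O$ be the oscillation of $v$ on $H$. Since $z_n=x(t_n)-\beta_nv(t_n)$,
$$\|x(t^*)-z_n\|\le\int_{t_n}^{t^*}\|g(s)-v(t_n)\|\,ds+\mu(H)\le\int_H\Delta+O+\mu(H).$$
Also $\Delta(t)\le O+b_n\le2O+L\|x(t^*)-z_n\|$. So, for some $C_1\ge1$ depending only on $L$,
$$\Delta(t)\le C_1\Big(\int_H(W+\Delta)+\mu(H)\Big).\tag{3.5}$$

*Step 3: separating the errors.* Let $\rho(t)=\int e^{1-|t-s|}d\mu(s)$. Then $\int\rho\le2e\,\mathcal E$, $\mu(H(t))\le\rho(t)$, and $\rho\le e\rho(t)$ on $H(t)$. Put
$$G=\{\Delta>4C_1\rho\},\qquad D=\Delta\mathbf 1_G,\qquad D_0=\Delta-D .$$
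Since $D_0\le4C_1\rho$, we have $\int D_0\le C\mathcal E$. If $\delta\le1/(16eC_1)$, we also have $\int_{H(t)}D_0\le\rho(t)$. Thus for $t\in G$, (3.5) gives
$$D(t)\le2C_1\int_{H(t)}(W+D).$$

For such $t$ we have $\mu(H)\le\Delta(t)\le V(t)$. Moreover,
$$\sup_HV\le V(t)+8L\delta\sup_HV+L\mu(H),$$
so that $\sup_HV\le CV(t)$. Consequently
$$\frac{D}{\sigma\sqrt V}\le C\,\mathcal M\Big(\frac{W+D}{\sqrt V}\Big).$$
The integral $Q=\int_0^{t_N}D^2/(\sigma^2V)$ is finite by (3.3), and the maximal theorem gives $Q\le CX+C\delta^2Q$. For small $\delta$ it follows that
$$Q\le CX.\tag{3.6}$$

*Step 4: conclusion.* We have $\Delta\le V$, $\nu\ge1$ and $2\nu/(2-\nu)=2/(2-q)$. By (2.5),
$$Y\le\int D_0+\int V\sigma^\nu\Big(\frac{D}{\sigma V}\Big)^\nu\le C\mathcal E+\varepsilon Q+C_\varepsilon\sum h_n\eta_n^2V_n .$$
Insert this and (3.6) into (3.4), with $\varepsilon$ small. Then $X\le CZ$, and hence $Q\le CZ$. ∎

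**Lemma 3.3.** *Let all $\sigma_n\le\delta$. If $q>1$, assume also $\alpha_m\ge\dots\ge\alpha_N>0$. Let $p\in F(T)$ and $R>0$ satisfy $\|x_n-p\|\le R$ for $m\le n\le N$. Then*
$$\|x_N-p\|^2+c\sum\alpha_nV_n^2\le\|x_m-p\|^2+CR(V_m+\mathcal E)+CR^2\Big(\alpha_m+\sum\alpha_n\sigma_n^{4/(2-q)}\Big).$$

**Proof.** Translation and dilation preserve $\lambda$, so we may take $p=0$ and $R=1$. Then $V_n\le L$, $\|e_n\|\le3$, and $z_n$ and $x(t)$ have norm at most $2$. Put
$$P=\sum h_nV_n^2,\qquad Z'=Z+\sum h_n\sigma_n^2V_n^q .$$
By (2.5), $Z'\le V_m+\mathcal E+\varepsilon P+C_\varepsilon\sum h_n\eta_n^4$. Since $\alpha_n\le h_n\le2\alpha_n$, it is enough to prove
$$\tfrac12\|x_N\|^2+cP\le\tfrac12\|x_m\|^2+C(Z'+\alpha_m).\tag{3.7}$$

We have $\eta W\le W^2/V+\eta^2V$ and
$$V^{q-1}(D+\sigma W)\le\frac{D^2}{\sigma^2V}+\frac{W^2}{V}+\sigma^2V^{2q-1},$$
where $V^{2q-1}\le CV^q$. So Lemma 3.2 yields
$$\int_0^{t_N}V^{q-1}(\Delta+\sigma W)\le CZ',\qquad\int_0^{t_N}\eta W\le CZ.\tag{3.8}$$

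*Case $q=1$.* Almost everywhere, $\frac d{dt}\frac12\|x\|^2\le-\lambda V^2+2\Delta$. The jumps contribute at most $2\mathcal E$. Integrating and using (3.8) gives (3.7).

*Case $1<q<2$.* For $t\in I_n$ we have $b_n\le2\Delta(t)+2\int_{I_n}W$. Also $\|Ax_{n+1}-Ax_n\|\le\int_{I_n}W+L\|e_n\|$. Hence (3.8) implies
$$\sum h_nb_nV_n^{q-1}\le CZ',\qquad\sum\eta_n\|Ax_{n+1}-Ax_n\|\le CZ.\tag{3.9}$$
Write $J_n=J(x_n)$ and $\kappa_n=\langle g_n,J_n-J_{n+1}\rangle$. By (2.1),
$$\tfrac12\|x_{n+1}\|^2\le\tfrac12\|x_n\|^2-h_n\langle g_n,J_n\rangle+h_n\kappa_n+\|e_n\| .$$

Monotonicity of $J$ gives $\langle Ax_n,J_n-J(z_n)\rangle\ge0$. With (1.1) and (2.4), this shows that $\langle Az_n,J_n\rangle\ge\lambda\|Az_n\|^2-Cb_nV_n^{q-1}$. Therefore
$$\langle g_n,J_n\rangle\ge\tfrac\lambda4V_n^2-Cb_nV_n^{q-1}.$$
Monotonicity also gives $h_n\kappa_n\ge-2\|e_n\|$. As $0\le2\alpha_n-h_n\le h_n$, it follows that $h_n\kappa_n\le2\alpha_n\kappa_n+2\|e_n\|$. Finally,
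$$\langle g_n-Ax_n,J_n-J_{n+1}\rangle\le Cb_n(V_n+\|e_n\|)^{q-1}\le Cb_nV_n^{q-1}+C\|e_n\|,$$
where we used $b_n\le V_n$ in the case $\|e_n\|>V_n$. Summing and using (3.9), we obtain
$$\tfrac12\|x_N\|^2+\tfrac\lambda4P\le\tfrac12\|x_m\|^2+CZ'+2\Sigma,\qquad\Sigma=\sum\alpha_n\langle Ax_n,J_n-J_{n+1}\rangle.\tag{3.10}$$

To estimate $\Sigma$ we compare $J_n$ with a moving average. Fix $M\ge1$ and put
$$d_n=M\alpha_n^{1/(2-q)},\qquad\ell_n=\|x_{n+1}-x_n\|,\qquad\chi_n=\frac{d_{n+1}}{d_n+\ell_n}\in(0,1],$$
$$F_m=J_m,\qquad F_{n+1}=\chi_nF_n+(1-\chi_n)J_{n+1}.$$
By induction, $F_n=\sum_{k=m}^nw_{nk}J_k$ is a convex combination with $\sum_kw_{nk}\|x_k-x_n\|\le d_n$. By (2.4) and the concavity of $t^{q-1}$,
$$\|J_n-F_n\|\le Cd_n^{q-1},$$
$$\|F_{n+1}-F_n\|\le C(1-\chi_n)(d_n+\ell_n)^{q-1}\le C(\ell_n+d_n-d_{n+1})d_n^{q-2},$$
with $C$ independent of $M$. Since $\alpha_nd_n^{q-2}=M^{q-2}$, $\ell_n\le2h_nV_n+\|e_n\|$ and $d_m\le M\alpha_m$, we get
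$$\sum\alpha_n\langle Ax_n,F_n-F_{n+1}\rangle\le CM^{q-2}P+C_M(\mathcal E+\alpha_m).$$

The remainders $U_n=J_n-F_n$ satisfy $U_m=0$, $\|U_n\|\le2$ and $\alpha_{n+1}\|U_{n+1}\|\le C_M\eta_n$. Summation by parts and the monotonicity of $\{\alpha_n\}$ give
$$\begin{aligned}\sum\alpha_n\langle Ax_n,U_n-U_{n+1}\rangle&=\sum\langle\alpha_{n+1}Ax_{n+1}-\alpha_nAx_n,U_{n+1}\rangle-\alpha_N\langle Ax_N,U_N\rangle\\&\le C_M\sum\eta_n\|Ax_{n+1}-Ax_n\|+C\alpha_m .\end{aligned}$$
By (3.9), $\Sigma\le CM^{q-2}P+C_M(Z+\alpha_m)$. Choose $M$ so large that $2CM^{q-2}\le\lambda/8$. Then (3.10) gives (3.7). ∎

We come to the main theorem.

**Theorem 3.1.** *Let $K$ be a nonempty closed convex subset of a real Banach space $E$, and let $T:K\to K$ be strictly pseudocontractive with $F(T)\ne\emptyset$. Let $\{x_n\}$ be given by (1.2) and (1.3). Assume one of the following.*

*(a) $\sum\alpha_n(\alpha_n+\beta_n)^4<\infty$.*

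*(b) $E$ is $q$-uniformly smooth with $1<q<2$, $\{\alpha_n\}$ is nonincreasing, and $\sum\alpha_n(\alpha_n+\beta_n)^{4/(2-q)}<\infty$.*

*(c) $E$ is $q$-uniformly smooth with $1<q\le2$, inequality (1.4) holds (it is automatic for $q=2$), $\limsup\alpha_n<\lambda(q/c_q)^{1/(q-1)}$, and $\sum\alpha_n\beta_n^s<\infty$ for some $s>0$.*

*Then $\{x_n\}$ is bounded, $\|x_n-Tx_n\|\to0$, and $\lim\|x_n-p\|$ exists for every $p\in F(T)$. The sequence converges strongly to a fixed point if and only if $\liminf\operatorname{dist}(x_n,F(T))=0$. In particular, it does so if $T$ is compact or demicompact.*

**Proof.** *Reduction to small $\beta_n$.* Let $\delta'>0$ be small and $\mathcal B=\{n:\beta_n>\delta'\}$. In each case $\sum_{n\in\mathcal B}\alpha_n<\infty$. We keep the sequence $\{x_n\}$, but in (3.2) we replace $\beta_n$ by $0$ for $n\in\mathcal B$. Then
$$e_n=\gamma_n(u_n-x_n)+\alpha_n(Ty_n-Tz_n),\qquad\|y_n-z_n\|\le\theta_n\|u_n'-x_n\|+\mathbf 1_{\mathcal B}(n)V_n .$$
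Hence, for a fixed $p_0\in F(T)$,
$$\|e_n\|\le\varepsilon_n(1+\|x_n-p_0\|),\qquad\sum_{n\ge1}\varepsilon_n<\infty.\tag{3.11}$$

*A common estimate.* We claim that there are $r\in(1,2]$, constants $c,C>0$ and a sequence $\omega_m\to0$ such that
$$\|x_N-p\|^r+c\sum_{n=m}^{N-1}\alpha_nV_n^r\le\|x_m-p\|^r+CR^{r-1}\Big(V_m+\sum_{n=m}^{N-1}\|e_n\|\Big)+R^r\omega_m\tag{3.12}$$
for all large $m$, all $N\ge m$, all $p\in F(T)$ and all $R\ge\max_{m\le n\le N}\|x_n-p\|$.

In cases (a) and (b) we have $\alpha_n\to0$. With $\delta'=\delta/2$, Lemma 3.3 gives (3.12) with $r=2$; in case (a) it is applied with $q=1$.

In case (c), take $p=0$. By (1.4), (2.3) and $b_n\le L\beta_nV_n$,
$$\langle g_n,j_q(x_n)\rangle\ge(\lambda^{q-1}-C\beta_n^{q-1})V_n^q,\qquad\|g_n\|\le(1+L\beta_n)V_n .$$
So (2.2) gives
$$\|x_n-h_ng_n\|^q\le\|x_n\|^q-h_n\big(q\lambda^{q-1}-c_q\alpha_n^{q-1}-C\beta_n^{q-1}\big)V_n^q .$$
For small $\delta'$ and large $n$, the bracket exceeds a positive constant. By convexity, $\|x_{n+1}\|^q\le\|x_n-h_ng_n\|^q+qR^{q-1}\|e_n\|$. Summation proves (3.12) with $r=q$.

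*Boundedness.* Take $p=p_0$ and $R=\max\{1,\|x_m-p_0\|,\dots,\|x_N-p_0\|\}$. Apply (3.11) and (3.12) with every final index up to $N$. For a fixed large $m$ this gives
$$R^r\le1+\|x_m-p_0\|^r+CR^{r-1}V_m+\tfrac12R^r .$$
So $R$ is bounded independently of $N$. It follows that $\sum\|e_n\|<\infty$ and $\sum\alpha_nV_n^r<\infty$.

*The residuals.* Lipschitz continuity and boundedness give $|V_{n+1}^r-V_n^r|\le C'(\alpha_nV_n^r+\|e_n\|)$ for some $C'$. Hence $\{V_n\}$ converges. Its limit is $0$, because $\sum\alpha_n=\infty$.

*Convergence.* Now (3.12) gives
$$\sup_{N\ge m}\|x_N-p\|^r\le\|x_m-p\|^r+o(1)\qquad(m\to\infty),$$
uniformly for $p$ in bounded subsets of $F(T)$. In particular $\lim\|x_n-p\|$ exists.

Suppose that $\|x_{m_k}-p_k\|\to0$ with $p_k\in F(T)$ and $m_k\to\infty$. The same estimate shows that $\{x_n\}$ is a Cauchy sequence. Its limit is a fixed point, since $V_n\to0$. The converse implication is immediate.

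If $T$ is compact or demicompact, then boundedness and $Ax_n\to0$ produce a convergent subsequence of $\{x_n\}$. Its limit lies in $F(T)$, so the criterion applies. ∎

The next proof uses the almost-orbit method of Miyadera and Kobayasi [7].

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1(a), suppose that $E$ is uniformly convex with a Fréchet differentiable norm. Then $\{x_n\}$ converges weakly to a fixed point of $T$.*

**Proof.** Let $x\in K$ and $p\in F(T)$. By (2.6), the function $t\mapsto AS(t)x$ is square integrable and Lipschitz, so it tends to $0$. For each $\tau>0$, apply Theorem 2.1 to $S(\tau)$ on $\{y\in K:\|y-p\|\le\|x-p\|\}$. It shows that $S(k\tau)x$ converges weakly to a fixed point of $S(\tau)$. Since $AS(t)x\to0$, the whole trajectory has the same weak limit. This limit is fixed by every $S(\tau)$, and so it belongs to $F(T)$. Denote it by $p_m$ when $x=x_m$.

By (1.1), $\frac d{dt}\|x(t)-S(t)x_m\|\le\Delta(t)$ almost everywhere. Use Lemma 3.2 with $q=1$, together with $D\le D^2/(\sigma^2V)+\sigma^2V$. For large $m$ and all $N\ge m$ we obtain
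$$\|x_N-S(t_N)x_m\|\le CZ\le C\Big(V_m+\sum_{n\ge m}\big(\|e_n\|+h_nV_n^2+h_n\sigma_n^4\big)\Big)=:\omega_m' .$$
By the proof of Theorem 3.1, $\omega_m'\to0$. Since $t_N\to\infty$, every weak cluster point of $\{x_n\}$ lies within $\omega_m'$ of $p_m$. Thus the bounded sequence $\{x_n\}$ has exactly one weak cluster point, namely $\lim p_m\in F(T)$. ∎

Finally we determine how far one can go when (1.1) is known only at fixed points. Part (i) below refines the familiar device of evaluating $J$ at the new iterate; compare [3, 4].

**Theorem 3.3.** *(i) In any real Banach space, the conclusions of Theorem 3.1 hold for a Lipschitz demicontractive $T:K\to K$ under (1.3) and $\sum\alpha_n(\alpha_n+\beta_n)^2<\infty$.*

*(ii) Let $\{\alpha_n\}\subset[0,1]$ be nonincreasing with $\sum\alpha_n^3=\infty$. Then there is a compact Lipschitz demicontractive self-map of a closed convex set in a three-dimensional normed space that has a unique fixed point and an unbounded Mann sequence with these steps.*

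**Proof.** (i) Reduce to small $\beta_n$ as before, and take $p=0$. Put $\bar x=x_n-h_ng_n$, and choose $f\in J(\bar x)$ with $\langle A\bar x,f\rangle\ge\lambda\|A\bar x\|^2$. For large $n$, Lipschitz continuity gives $\|g_n-A\bar x\|\le4L\sigma_nV_n$ and $\|A\bar x\|\ge V_n/2$. By (2.1),
$$\tfrac12\|\bar x\|^2\le\tfrac12\|x_n\|^2-\tfrac\lambda4h_nV_n^2+CRh_n\sigma_nV_n\le\tfrac12\|x_n\|^2-\tfrac\lambda8h_nV_n^2+CR^2h_n\sigma_n^2 .$$
Also $\frac12\|x_{n+1}\|^2\le\frac12\|\bar x\|^2+R\|e_n\|$. This proves (3.12) with $r=2$. The rest of the proof of Theorem 3.1 used only (3.11), (3.12) and Lipschitz continuity.

(ii) Let $E=\mathbb R\times\mathbb C$ with the norm $\|(s,\zeta)\|=|s|+|\zeta|$, and let $K=[0,\infty)\times\mathbb C$. Define
$$A_0(s,\zeta)=\big(-\varrho|\zeta|,\ (i+2\varrho)\zeta\big),\qquad\varrho=\frac{|\zeta|}{s+|\zeta|},\qquad A_0(0)=0 .$$
This map is positively homogeneous and locally Lipschitz away from $0$, hence Lipschitz on $K$.

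Let $x_1=(1,1)$ and $x_{n+1}=x_n-\alpha_nA_0x_n$, and write $x_n=(s_n,\zeta_n)$. Then $\{s_n\}$ is nondecreasing, $\varrho_n\le|\zeta_n|$, and
$$\frac{|\zeta_{n+1}|^2}{|\zeta_n|^2}=(1-2\alpha_n\varrho_n)^2+\alpha_n^2\ge\max\Big\{\frac15,\ 1+\alpha_n(\alpha_n-4\varrho_n)\Big\}.$$
So $|\zeta_{n+1}|\ge|\zeta_n|/3$ always, and $|\zeta_{n+1}|\ge|\zeta_n|$ when $|\zeta_n|\le\alpha_n/4$. By induction, $|\zeta_n|\ge\alpha_n/12>0$. If $s_n\le M$ for all $n$, then
$$s_{n+1}-s_n=\frac{\alpha_n|\zeta_n|^2}{s_n+|\zeta_n|}\ge\frac{\alpha_n^3}{144(M+1)},$$
which contradicts $\sum\alpha_n^3=\infty$. Hence $s_n\to\infty$. The orbit $\mathcal O=\{x_n\}$ is therefore closed, and it avoids the line $\zeta=0$.

For $x=(s,\zeta)\in K$ put
$$\phi(x)=\min\{s,\operatorname{dist}(x,\mathcal O)\},\qquad Ax=A_0x+(\phi(x),0),\qquad T=I-A .$$
Then $T$ maps $K$ into $K$ and is Lipschitz, hence compact. Its only fixed point is $0$, and $\{x_n\}$ is a Mann sequence of $T$. Take $f=\|x\|(1,\zeta/|\zeta|)\in J(x)$, with second entry $0$ if $\zeta=0$. Then
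$$\langle Ax,f\rangle=\|x\|\phi+|\zeta|^2\ge\phi^2+|\zeta|^2\ge\tfrac1{17}(\phi+4|\zeta|)^2\ge\tfrac1{17}\|Ax\|^2 .$$
So $T$ is demicontractive. ∎

**Remark 3.1.** Let $\alpha_n=n^{-a}$ with $a\le1$, and let $\beta_n=O(\alpha_n)$. Theorem 3.1(a) applies in every Banach space when $a>1/5$. In $L^p$, $1<p<2$, Theorem 3.1(b) applies when $a>(2-p)/(6-p)$, a bound that tends to $0$ as $p\to2$. Theorem 3.1(c) contains Theorem 1.1 in all cases where (1.4) holds.

**Remark 3.2.** For $1/5<a\le1/3$, the Mann iteration with $\alpha_n=n^{-a}$ converges for every demicompact strict pseudocontraction with a fixed point. By Theorem 3.3(ii), it diverges for some compact Lipschitz demicontractive mapping. The use of (1.1) away from fixed points in Lemma 3.2 is therefore unavoidable.

We do not claim that the exponents in Theorem 3.1 are optimal.

**Open Question:** Can the exponents $4$ and $4/(2-q)$ in Theorem 3.1 be increased, and can the monotonicity of $\{\alpha_n\}$ in part (b) be dropped?
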